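# Smoothed Exactness of Decomposed Learning for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are usually trained with inference over the whole output space, which is often intractable. Decomposed Learning (DecL-$k$) compares each gold label only with outputs that differ from it in at most $k$ variables. It is *exact* when it admits the same weights as global learning. We give a condition for exactness that allows arbitrary constraints and interactions of any order.

We assume separable data, noise in the unary scores, randomly perturbed target weights, and $d$ features with bounded differences. Suppose that a small weight error of size $r$ changes the prediction with probability at least $\kappa nr$, where $n$ is the number of output variables. Then, for fixed $d$ and perturbation size, DecL-$k$ is exact with probability $1-\delta$ for $k=O((\kappa\delta)^{-2})$, given enough examples. Neither $k$ nor the number of examples depends on $n$, and this order of $k$ is optimal.

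The result is for the perceptron loss. With larger $k$ it extends to zero-one margins, and it provably fails for Hamming margins. For Gaussian noise, bounded scores and non-degenerate features, the condition holds for Markov networks of bounded width and for bounded-degree packing constraints, where inference remains NP-hard.

## 1. Introduction

Many learning tasks call for a joint prediction of variables that are tied together by constraints and interactions. Global learning (GL) trains such a predictor by separating each gold label from every other feasible output, which requires MAP inference. Samdani & Roth (2012) proposed Decomposed Learning (DecL), which separates the gold label only from a neighborhood. They proved DecL equivalent to GL for certain systems with few constraints, and for pairwise networks whose edge signs are known. Their set sizes grow with the number of constraints, or with the size of the components induced by the gold label. Yet in their experiments, sets of size two or three came close to GL outside these conditions.

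We show that exactness of small neighborhoods has a general cause. Under smoothing, distant outputs seldom contribute a binding constraint on the weights, whatever the output space. As one weight moves across a bounded interval, the prediction makes only $O(n/\sqrt k)$ jumps, in expectation, that change more than $k$ variables. If the prediction changes at a total rate of order $n$, almost all changes must therefore be small.

This has three consequences for separable data with smoothed inputs, a randomly perturbed target, and bounded-difference features.

- With fixed $d$ and many examples $m$, it is unlikely that GL locates the weights to within $T/(mn)$ while DecL-$k$ is inexact for $k\gg T^2$ (Theorem 1). This gives a test of exactness that needs no global inference.
- For problems that are sensitive to their weights, DecL-$k$ is exact with high probability for $k$ and $m$ independent of $n$ (Theorem 2). The dependence of $k$ on sensitivity and confidence is optimal (Theorem 3).
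- With Gaussian noise, bounded scores and non-degenerate features, this covers linearly many local packing constraints, and bounded-width Markov networks with unknown signs (Corollaries 2 and 3).

Our bounds on $k$ are polynomial in the number of weights $d$. They are informative when few weights are shared across many variables, as in template models.

Several lines of work avoid global inference during learning. Some replace it by a relaxation (Kulesza & Pereira, 2008; Finley & Joachims, 2008). Others use local oracles in a probabilistic model (Vivier-Ardisson et al., 2026), where efficiency guarantees for pseudolikelihood rest on mixing-type conditions (Koehler et al., 2023). The closest work is pseudo-max (Sontag et al., 2010), which is DecL-1. It is consistent for sufficiently rich input distributions, but consistency does not imply agreement with GL on a finite sample. Neighborhoods that are exact for *all* scores can be exponentially large (Savage et al., 1976), so we turn to smoothed analysis (Spielman & Teng, 2004; Beier & Vöcking, 2006).

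The proofs borrow three ideas. The convexity step is that of Theorem 1 of Samdani & Roth (2012). Lemma 1 adapts Ta-Shma's (2015) injection proof of the isolation lemma (Mulmuley et al., 1987). Lemma 4 uses the leave-one-out argument of scenario optimization (Calafiore & Campi, 2005), a framework that Fatemi et al. (2026) apply to learning from optimal decisions. Jumps of an optimum have been studied as avalanches in particular spin systems (Le Doussal et al., 2010; Ding et al., 2024). Our bound on large jumps holds for every output space.

Sec. 2 sets up the problem and Sec. 3 describes the two styles of learning. Sec. 4 states the results. The proofs are in the supplement.

## 2. Problem Setting

An input $x=(z,g)$ consists of a context $z$ and a vector $g\in\mathbb R^n$ of unary scores. The output $y$ lies in an arbitrary non-empty set $\mathcal Y(z)\subseteq\{-1,1\}^n$. Non-binary labels can be encoded by indicator variables. We write $h(y,y')$ for Hamming distance.

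**Inference:** For weights $w\in\mathbb R^d$, the prediction maximizes
$$f(x,y;w)=g\cdot y+f_0(z,y)+w\cdot\phi(z,y)\tag{1}$$
over $\mathcal Y(z)$. The fixed part $f_0$ is arbitrary and may be zero. The unit coefficient on $g\cdot y$ fixes the scale of the weights. Throughout, the features have *bounded differences*:
$$|\phi_a(z,y)-\phi_a(z,y')|\le 2h(y,y')\qquad\text{for all } a\le d \text{ and } y,y'\in\mathcal Y(z).\tag{2}$$

**Structural learning and evaluation:** The learner receives $m$ i.i.d. inputs $x^j$. Their gold labels $y^j$ are the predictions of target weights $w^*$, so the data are separable. We write $\mathrm{err}(w)$ for the probability that $w$ and $w^*$ predict differently on a fresh input.

We apply the general results to two classes of scoring functions.

- **Singleton with constraints:** $f$ is linear in $y$, and the variables interact through $\mathcal Y(z)$.
- **Markov networks:** $\mathcal Y(z)=\{-1,1\}^n$, and the variables interact through potentials of any order.

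## 3. Global and Decomposed Learning

**Global Learning** With the perceptron loss, GL chooses among the weights
$$W^*=\{w:\ f(x^j,y^j;w)\ge f(x^j,y;w)\ \text{ for all } j \text{ and all } y\in\mathcal Y(z^j)\}.$$
We measure how well GL locates the target by the radius $R=\sup_{w\in W^*}\|w-w^*\|_1$.

**Decomposed Learning** DecL-$k$ keeps only the constraints with $h(y^j,y)\le k$. Call the resulting set $W^{dec}_k$. For fixed $k$ it has polynomially many constraints, which can be listed using only feasibility tests and feature evaluations.

**Exactness:** DecL-$k$ is *exact* if $W^{dec}_k=W^*$.

Under exactness, any rule that selects weights from the feasible set returns the same weights for both methods. Both sets are closed and convex, and $w^*\in W^*\subseteq W^{dec}_{k+1}\subseteq W^{dec}_k$. In particular, exactness persists when $k$ grows.

## 4. Theoretical Analysis

We allow any distribution of contexts, and smooth only the unary scores and the target.

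**Assumption 1:** (a) Given $z$, the scores $g_1,\dots,g_n$ are independent, and each has a density whose total variation is at most $1$. (b) The target $w^*$ is independent of the inputs and uniform on a cube $w^\circ+[-\tau,\tau]^d$, where $0<\tau\le1$.

Part (a) covers standard Gaussian noise and uniform noise on $[-1,1]$. Other noise levels reduce to these by rescaling the score. For each fixed $w$, the prediction is almost surely unique. Probabilities of exactness below are over both the target and the sample.

**Observation 1 (Boundary).** *If DecL-$k$ is not exact, then at some $\bar w\in W^*$ some gold label ties with an output at distance more than $k$.*

To see this, follow the segment from $w^*$ to a point of $W^{dec}_k\setminus W^*$, and let $\bar w$ be its last point in $W^*$. Some constraint is tight at $\bar w$ and violated just beyond it. It is not a DecL constraint, because the whole segment lies in $W^{dec}_k$.

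**Theorem 1.** *Under Assumption 1, for all $k,m\ge1$ and $T>0$,*
$$\Pr\Big[R\le\frac{T}{mn}\ \text{ and DecL-}k\text{ is not exact}\Big]\le\frac{3dT}{\tau\sqrt k}+\frac{8k^2T^2}{m}.$$

The right side involves neither $n$, nor $\mathcal Y$, nor $f_0$. The theorem also gives a test. With $2d$ linear programs, compute the bounding box of $W^{dec}_k$, and accept if its side lengths sum to at most $T/(mn)$. Acceptance implies $R\le T/(mn)$. So the probability that the test accepts while DecL-$k$ is inexact obeys the same bound.

The next property makes $R$ of order $1/(mn)$. It concerns only the global predictor and does not mention neighborhoods.

**Sensitivity:** A problem is *$\kappa$-sensitive* if, for every $w^*$ in the cube,
$$\mathrm{err}(w^*+v)\ge\kappa n\|v\|_1\qquad\text{whenever }\|v\|_1\le 1/n .$$

Lemma 1 shows that always $\mathrm{err}(w^*+v)\le n\|v\|_1$. Thus $\kappa\le1$ is the fraction of the largest possible response that the problem attains.

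**Theorem 2.** *There is an absolute constant $C$ such that, for every $\kappa$-sensitive problem satisfying Assumption 1,*
$$\Pr[\text{DecL-}k\text{ is not exact}]\le\frac{Cd^4}{\kappa\tau\sqrt k}+\frac{Cd^6k^2}{\kappa^2m}.$$
*Hence DecL-$k$ is exact with probability at least $1-\delta$ whenever*
$$k\ge k_0=\Big\lceil\Big(\frac{2Cd^4}{\kappa\tau\delta}\Big)^2\Big\rceil\qquad\text{and}\qquad m\ge\frac{2Cd^6k_0^2}{\kappa^2\delta}.$$

Sensitivity is needed from only part of a problem. Mixing a $\kappa$-sensitive problem in equal proportions with *any* other problem of the form (1)–(2) leaves it $\kappa/2$-sensitive. DecL then enforces every global constraint on the arbitrary half as well.

Max-margin learning also learns the scale of the score. It uses $u\,(g\cdot y+f_0)+w'\cdot\phi$ with free parameters $(u,w')$, and asks each gold label to win by a margin $\Delta(y^j,y)$. Exactness again means that GL and DecL admit the same parameters.

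**Corollary 1.** *Suppose $1\le\Delta(y,y')\le h(y,y')^\alpha$ for $y\ne y'$, where $0\le\alpha<1$. For a $\kappa$-sensitive problem satisfying Assumption 1, max-margin DecL-$k$ is exact with probability at least $1-\delta$ once $k$ and $m$ exceed bounds that depend only on $d,\kappa,\tau,\alpha,\delta$.*

In particular, with the zero-one loss, DecL then returns the hard-margin structural SVM solution itself. The next theorem shows that the rate in Theorem 2 is sharp, and that two of our restrictions are necessary.

**Theorem 3.** *There are absolute constants $c>0$ and $\tau\in(0,1]$ such that the following hold for every $k\ge1$, with $d=1$, Gaussian noise, and all sufficiently large $m$.*

*(a) For each $0<\kappa\le1/80$, there is a $\kappa$-sensitive problem satisfying Assumption 1 on which DecL-$k$ is inexact with probability at least $c\min\{1,1/(\kappa\sqrt k)\}$.*

*(b) There is such a problem with $\kappa=1/80$ on which max-margin DecL-$k$ with $\Delta=h$ is inexact with probability at least $c$.*

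*(c) If the target is fixed instead of random, there is a $1/80$-sensitive problem on which DecL-$k$ is inexact with probability at least $c$.*

So for small $\delta$, the order $(\kappa\delta)^{-2}$ in Theorem 2 cannot be improved. We do not claim that the dependence on $d$ is optimal.

To verify sensitivity in the two classes of Sec. 2, we must exclude redundant features. For a function $F$ on $\{-1,1\}^n$, let $\partial_iF(y)$ be half the difference between its values at $y_i=1$ and $y_i=-1$. Write $\nabla F=(\partial_iF)_i$.

**Assumption 2:** Given $z$, the vector $g$ is standard Gaussian. For every $w^*$ in the cube and every $v\in\mathbb R^d$, the gold label $y$ satisfies $\mathbb E\|\nabla(v\cdot\phi)(z,y)\|_1\ge\kappa_0n\|v\|_1$.

For example, unary features with independent random signs as coefficients have $\kappa_0=1/\sqrt{2d}$, by Khintchine's inequality.

### 4.1. Exactness for Singleton Scoring Functions with Many Constraints

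Call a constraint a *packing constraint* if it holds whenever at most one variable is $+1$, and is preserved when a variable changes from $+1$ to $-1$. Two variables are *neighbors* if they share a constraint. Below, $b,\lambda\ge1$.

**Corollary 2.** *Let $\mathcal Y(z)$ be given by packing constraints, with at most $b$ neighbors per variable. Let each $\phi_a$ be linear in $y$ with coefficients in $[-1,1]$. Let $f_0+w^*\cdot\phi$ be linear with coefficients in $[-\lambda,\lambda]$ for every $w^*$ in the cube. Under Assumptions 1 and 2, Theorem 2 and Corollary 1 apply with $\kappa=\kappa_0e^{-O(b\lambda^2)}$.*

The required set size is thus independent of the number of constraints.

Inference in this class remains hard. Take independent-set constraints, $f_0=L\sum_iy_i$, $\phi=\sum_iy_i$ and $|w^*|\le1$. The gold label is an independent set whose size is within $\|g\|_1/(L-1)$ of the maximum, and $\|g\|_1\le n$ with high probability. For some constant $\epsilon>0$, it is NP-hard to approximate this maximum within $\epsilon n$ on bounded-degree graphs (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). For a large constant $L$, inference on the smoothed inputs is therefore NP-hard under randomized reductions. Even so, for fixed $\delta$ and enough examples, DecL lists a description of $W^*$ in polynomial time with probability $1-\delta$.

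### 4.2. Exactness for Markov Networks

Define the *width* of $F$ as
$$\max_i\ \max\Big\{\|\partial_iF\|_\infty,\ \sum_{j\ne i}\|\partial_j\partial_iF\|_\infty\Big\}.$$
For a pairwise network $\sum_i\theta_iy_i+\sum_{i<j}J_{ij}y_iy_j$, this equals $\max_i(|\theta_i|+\sum_j|J_{ij}|)$.

**Corollary 3.** *Let $\mathcal Y=\{-1,1\}^n$ and let each $\phi_a$ have width at most $1$. Let $f_0+w^*\cdot\phi$ have width at most $\lambda$ for every $w^*$ in the cube. Under Assumptions 1 and 2, Theorem 2 and Corollary 1 apply with $\kappa=\kappa_0e^{-O(\lambda^2)}$.*

*If the features are pairwise on a graph of degree at most $b$, the inequality in Assumption 2 can be checked without the labels. It holds with $\kappa_0=\kappa_1e^{-O(\lambda^2)}/b$ if, for every $v$, the unary and pairwise coefficients of $v\cdot\phi$ have expected $\ell_1$ norm at least $\kappa_1n\|v\|_1$.*

The first part needs no restriction on the graph or on the order of the potentials, and no knowledge of their signs.

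## 5. Conclusion

For separable data with smoothed inputs and targets, we showed that exactness of DecL follows from sensitivity of the global predictor, whatever the output space. For a fixed number of bounded-difference features and a fixed perturbation size, the required set size is of order $(\kappa\delta)^{-2}$ and does not grow with the structure. These guarantees are probabilistic, so they complement the deterministic ones of Samdani & Roth (2012), which also cover Hamming margins. Our constants are much larger than the set sizes used in practice. The optimal dependence on $d$ remains open.

## Supplement: Proofs

### A. Large Jumps Are Rare

In Lemmas 1 and 2, $\mathcal Y\subseteq\{-1,1\}^n$ and $G:\mathcal Y\to\mathbb R$ are fixed, and $g$ is as in Assumption 1(a).

**Lemma 1.** *Let $y$ maximize $s(y)=g\cdot y+G(y)$. For $a>0$,*
$$\Pr\big[\exists y'\ne y:\ s(y)-s(y')\le2a\,h(y,y')\big]\le na.$$

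*Proof.* We may assume $a\le1$. Let $C_y$ be the set of $g$ for which $y$ is the unique maximizer. Adding $ay$ to $g$ raises the lead of $y$ over each $y'$ by $2a\,h(y,y')$. So the sets $C_y+ay\subseteq C_y$ are disjoint and avoid the event. If $p_i$ is the density of $g_i$, their total probability is
$$\sum_y\int_{C_y}\prod_ip_i(g_i+ay_i)\,dg\ \ge\ \prod_i\int\min\{p_i(t+a),p_i(t-a)\}\,dt .$$
Each factor equals $1-\frac12\|p_i(\cdot+a)-p_i(\cdot-a)\|_1$, which is at least $1-a$ by the bound on total variation. Finally, $(1-a)^n\ge1-na$. ∎

Now let $s_t(y)=g\cdot y+G(y)+t\psi(y)$, where $|\psi(y)-\psi(y')|\le2h(y,y')$. Almost surely no two outputs tie for all $t$. Also, almost surely no three tie at any $t$. Indeed, three vertices of the cube are never collinear, so eliminating $t$ from the two tie equations leaves a non-trivial affine equation in $g$. Hence the maximizer is unique except at finitely many *breakpoints*, where there are exactly two. Call a breakpoint *large* if these two are at distance more than $k$.

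**Lemma 2.** *An open interval $I$ of length at most $4$ contains at most $3n/\sqrt k$ large breakpoints in expectation.*

*Proof.* The value of $\psi$ at the maximizer is non-decreasing in $t$, and its total increase is at most $2n$. So at most $2n/\sqrt k$ breakpoints increase it by $\sqrt k$ or more.

Let $X$ count the remaining large breakpoints in $I$. Take one, with maximizers $y,y'$. For small $\eta$ and $t$ within $\eta$ of it, one of $y,y'$ is the maximizer. The other trails by at most $\eta\sqrt k\le\eta\,h(y,y')/\sqrt k$. So the event of Lemma 1 holds for $s_t$ with $a=\eta/(2\sqrt k)$.

Let $L_\eta$ be the measure of the set of $t\in I$ at which that event holds. We have shown $X\le\liminf_{\eta\to0}L_\eta/(2\eta)$. By Lemma 1 and Fubini's theorem, $\mathbb EL_\eta\le2n\eta/\sqrt k$. Fatou's lemma gives $\mathbb EX\le n/\sqrt k$. ∎

### B. Proof of Theorem 1

Consider one example with gold label $y$. Call $y'$ *distant* if $h(y,y')>k$. Let $E(\rho)$ be the event that $y$ ties with a distant output at some $w$ with $\|w-w^*\|_1\le\rho$ at which $y$ is a maximizer.

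**Lemma 3.** $\displaystyle\Pr[E(\rho)]\le\frac{3dn\rho}{\tau\sqrt k}+8k^2(n\rho)^2$.

*Proof.* We may assume $k<n$, since otherwise the event is empty. We may then assume $\rho\le\tau$, since otherwise the bound exceeds $1$.

Write $s=f(x,\cdot\,;w^*)$. Call $y'\ne y$ a *rival* if $s(y)-s(y')\le2\rho\,h(y,y')$. By (2), any output that ties with $y$ within distance $\rho$ of $w^*$ is a rival. So on $E(\rho)$ there is a distant rival. We distinguish two cases.

*Case 1: every rival is distant.* The lead of $y$ over the tying output is affine in $w$ and vanishes somewhere in the $\ell_1$ ball. It is therefore non-positive at some vertex $w^*\pm\rho e_a$. Move from $w^*$ toward this vertex until $y$ first ties with another output. That output is a rival, so it is distant.

Thus $w_a^*$ lies within $\rho$ of a large breakpoint on the line through $w^*$ in direction $e_a$. Almost surely this breakpoint lies in $(w_a^\circ-2\tau,w_a^\circ+2\tau)$. Given $x$ and the other coordinates of $w^*$, the breakpoints are fixed and $w_a^*$ is uniform. Each breakpoint is within $\rho$ of $w_a^*$ with probability at most $\rho/\tau$. Lemma 2 and a union bound over $a$ give probability at most $3dn\rho/(\tau\sqrt k)$ for this case.

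*Case 2: there are rivals $y',y''$ with $h(y,y')\le k$ and $L:=h(y,y'')>k$.* Choose $i$ with $y_i'\ne y_i$. Split $\mathcal Y$ into two halves according to coordinate $i$, and let $M_+,M_-$ be their best scores. Since $y$ and $y'$ lie in different halves,
$$|M_+-M_-|\le2\rho k.\tag{3}$$

One of $y,y'$, call it $\tilde y$, lies in the same half as $y''$. Since $L\ge k+1$, we have $h(\tilde y,y'')\ge L-k\ge L/(2k)$. Both $\tilde y$ and $y''$ score at least $s(y)-2\rho L$. By the triangle inequality, one of them is at distance at least $L/(4k)$ from the maximizer of their half, and it trails that maximizer by at most $2\rho L$. So the event of Lemma 1 holds in this half with $a=4k\rho$.

For fixed $i$, the event that this happens in at least one half does not depend on $g_i$, and has probability at most $8k\rho n$. Given everything except $g_i$, the difference $M_+-M_-$ is $2g_i$ plus a constant. So (3) confines $g_i$ to an interval of length $2\rho k$. A density of total variation at most $1$ is bounded by $1/2$, so this has conditional probability at most $\rho k$. Summing over $i$ gives $8k^2(n\rho)^2$. ∎

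If $R\le\rho$ and DecL-$k$ is inexact, Observation 1 shows that $E(\rho)$ holds for some example. A union bound with $\rho=T/(mn)$ proves Theorem 1. ∎

### C. Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *In a $\kappa$-sensitive problem, fix $w^*$ and $0<\rho\le1/n$. With $N$ examples,*
$$\Pr[R>\rho]\le2\cdot2^{-N\kappa n\rho/(4d^3)}.$$

*Proof.* Let $K_j$ be the convex set of weights for which $y^j$ is a maximizer, and let $Q=w^*+[-\rho/d,\rho/d]^d$. Consider a batch of $B$ examples. For each of the $2d$ objectives $\pm w_a$, let $\hat w$ maximize it over $Q\cap K_1\cap\dots\cap K_B$, breaking ties by least Euclidean norm.

We claim that $\mathbb E\,\mathrm{err}(\hat w)\le d/(B+1)$. Consider the optimum for $B+1$ examples. The points of $Q$ strictly preferred to it form a convex set disjoint from $\bigcap_jK_j$. The sets $K_j$ share the point $w^*$. By Helly's theorem, at most $d$ of them already exclude all the preferred points. Deleting any other example leaves the optimum unchanged, and hence consistent with the deleted example. Exchangeability gives the claim.

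If the radius for the batch exceeds $\rho$, then by convexity $\bigcap_{j\le B}K_j$ meets the boundary of $Q$. One of the $2d$ points $\hat w$ then satisfies $\rho/d\le\|\hat w-w^*\|_1\le\rho$, so its error is at least $\kappa n\rho/d$. By Markov's inequality, this has probability at most $2d^3/(\kappa n\rho(B+1))$. That is at most $1/2$ for $B=\lfloor4d^3/(\kappa n\rho)\rfloor$. Finally, $R>\rho$ requires each of $\lfloor N/B\rfloor$ independent batches to have radius more than $\rho$. ∎

*Proof of Theorem 2.* Put $T=8d^3/\kappa$. We may assume $m\ge T$, since otherwise the bound is trivial for large $C$. Let $L=\lfloor m/T\rfloor$ and $\rho_l=lT/(mn)$. Let $R_j\ge R$ be the radius computed without example $j$. Since $m-1\ge m/2$, Lemma 4 gives
$$\Pr[R_j>\rho_l\mid w^*]\le2^{1-l}\qquad(0\le l\le L).$$

Suppose that DecL-$k$ is inexact and $R\le\rho_L$. Take $\bar w$ and its example $j$ from Observation 1. Almost surely $\bar w\ne w^*$, so $\rho_{l-1}<\|\bar w-w^*\|_1\le\rho_l$ for some $1\le l\le L$. Then $R_j>\rho_{l-1}$, and $E(\rho_l)$ holds for example $j$.

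These two events are independent given $w^*$, and our bound on the first is uniform in $w^*$. By Lemma 3, the probability of inexactness is at most
$$2^{1-L}+\sum_{l\ge1}2^{2-l}\Big(\frac{3dlT}{\tau\sqrt k}+\frac{8k^2l^2T^2}{m}\Big)\le\frac{4T}{m}+\frac{24dT}{\tau\sqrt k}+\frac{192k^2T^2}{m}.$$
This is the stated bound. The last assertion follows by applying it at $k_0$, since exactness persists as $k$ grows. ∎

*Proof of Corollary 1.* By Theorem 2 and Lemma 4, there are $k_0,T_0,m_0$, depending only on $d,\kappa,\tau,\delta$, with the following property. For $m\ge m_0$, with probability at least $1-\delta/2$,
$$W^{dec}_{k_0}=W^*\qquad\text{and}\qquad R\le\rho_0:=T_0/(mn).$$
Assume this event, and let $k\ge k_0$.

Any $(u,w')$ satisfying the DecL-$k$ margin constraints has $u>0$. Otherwise $v=w'-uw^*$ would satisfy $v\cdot(\phi(z^j,y^j)-\phi(z^j,y))\ge1$ for every DecL-$k_0$ constraint with $y\ne y^j$. The bounded set $W^{dec}_{k_0}$ would then contain a ray.

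We may therefore use the coordinates $(w,\mu)=(w'/u,1/u)$. The constraints become
$$f(x^j,y^j;w)-f(x^j,y;w)\ge\mu\Delta(y^j,y).$$
Allowing $\mu\ge0$, both feasible sets are convex and contain $(w^*,0)$. If $(w,\mu)$ is feasible, then $\Delta\ge1$ and (2) show that $W^{dec}_{k_0}$ contains the $\ell_1$ ball of radius $\mu/(2k_0)$ around $w$. Hence both feasible sets lie in
$$O=\{(w,\mu):\ \mu\ge0,\ \|w-w^*\|_1+\mu\le\rho\},\qquad\rho=2k_0\rho_0 .$$

If the two sets differ, the argument for Observation 1 gives a distant constraint that is tight at a point of $O$. Its output is a rival, since $\Delta\le h$. We now repeat the proof of Lemma 3. Case 2 is unchanged. In Case 1, $O$ has one further vertex, $(w^*,\rho)$. A distant constraint that is tight or violated there has $s(y)-s(y')\le\rho k^{\alpha-1}h(y,y')$. By Lemma 1, this has probability at most $n\rho k^{\alpha-1}$.

With $T=2k_0T_0$, the total failure probability is at most
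$$\frac\delta2+\frac{3dT}{\tau\sqrt k}+Tk^{\alpha-1}+\frac{8k^2T^2}{m}.$$
Choose $k$ large, and then $m$. Exactness persists for all larger $k$. ∎

### D. Proof of Theorem 3

**Construction.** Let $n=8k$. The Gilbert–Varshamov bound gives a set $\mathcal C\subseteq\{-1,1\}^n$ of size at least $2^{0.45n}$ whose pairwise Hamming distances exceed $k$. Sudakov's inequality states that $\mathbb E\max_yg\cdot y=\Omega(\epsilon\sqrt{\log N})$ for $N$ points at pairwise Euclidean distance at least $\epsilon$. Hence $\mathbb E\max_{y\in\mathcal C}g\cdot y\ge c_1n$ for an absolute $c_1\in(0,1]$.

Take $f_0=0$, $w^\circ=0$, $\tau=c_1$ and $q=40\kappa\le1/2$. There are two kinds of context.

- With probability $q$ the example is *free*: $\mathcal Y=\{-1,1\}^n$ and $\phi=\sum_iy_i$.
- Otherwise it is *coded*: $\mathcal Y=\mathcal C$ and $\phi=\xi\cdot y$, with $\xi$ uniform on the sphere of radius $\sqrt k$.

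Condition (2) holds for coded examples because $|\xi\cdot(y-y')|\le2\sqrt{k\,h(y,y')}\le2h(y,y')$.

On a free example, a weight change $|v|\le1/n$ flips each variable independently, with probability between $|v|/20$ and $|v|$. The error on such examples is then at least $n|v|/40$, so the problem is $\kappa$-sensitive.

Coded examples give no DecL-$k$ constraints. Fix a parameter, and let $p_1$ and $p_2$ be the probabilities of drawing a free or a coded example, respectively, whose constraints it violates. With probability
$$(1-p_1)^m-(1-p_1-p_2)^m\ \ge\ (1-p_1)^m\big(1-(1-p_2)^m\big)\tag{4}$$
it violates some coded example and no free one. In that case DecL-$k$ is inexact.

The maximizer of $g\cdot y$ over $\mathcal C$ divides $\mathbb R^n$ into convex cones. For a wall $F$ between the cones of $y$ and $y'$, let $\omega_F$ be its standard Gaussian measure within its hyperplane. The divergence theorem, applied in each cone, gives
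$$\mathbb E\max_{y\in\mathcal C}g\cdot y=\frac1{\sqrt{2\pi}}\sum_F\omega_F\|y-y'\|_2 .$$
Since $\|y-y'\|_2\le2\sqrt n$, we obtain $\omega:=\sum_F\omega_F\ge c_1\sqrt n$.

**(a)** A random great circle crosses $2\omega$ walls in expectation. By Fatou's lemma, a random arc of length $\theta\to0$ has its ends in different cones with probability at least $(\omega/\pi-o(1))\theta$.

The pair $g+w^*\xi$, $g+(w^*+\eta)\xi$ has a rotation-invariant law. Given the angle $\theta$ between them, their directions are the ends of such an arc. As $\eta\downarrow0$,
$$\theta/\eta\to\sqrt k\,\|g^\perp\|_2\big/\|g+w^*\xi\|_2^2,$$
where $g^\perp$ is the component of $g$ orthogonal to $\xi$. With probability at least an absolute constant, $\|g^\perp\|_2\ge\sqrt n/2$ and $\|g\|_2\le2\sqrt n$, and then this limit exceeds $1/40$.

By Fatou's lemma again, the weight $w^*+\eta$ has $p_2\ge(c_2\sqrt n-o(1))\eta$ for an absolute $c_2>0$. Also $p_1\le qn\eta$. Take $\eta=1/(m(qn+\sqrt n))$. As $m\to\infty$, the lower limit of (4) is at least
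$$e^{-1}\big(1-e^{-c_2/(q\sqrt n+1)}\big)=\Omega\big(\min\{1,1/(\kappa\sqrt k)\}\big).$$
This holds for each $w^*$, and so on average over $w^*$.

**(b)** Take $q=1/2$ and the parameter $(w^*,\mu)$, in the coordinates of the proof of Corollary 1. An example has Hamming margin at least $\mu$ exactly when $g$ lies in one of the sets $C_y+\mu y/2$ of Lemma 1, up to a null set. So a coded example violates the margin with probability
$$1-\mathbb E\exp(-\mu\,g\cdot y/2-n\mu^2/8)=\tfrac\mu2\,\mathbb E[g\cdot y]+o(\mu),$$
where $y$ is the gold label. Here $\mathbb E[g\cdot y]\ge c_1n-2\tau\sqrt{kn}\ge c_1n/4$. Lemma 1 gives $p_1\le n\mu$. Apply (4) with $\mu=1/(mn)$.

**(c)** Take $q=1/2$ and $w^*=0$. In coded contexts use $\phi(y)=k\varepsilon_y$ instead, with independent uniform signs $\varepsilon_y$. Condition (2) still holds. Changing the weight to $\eta$ moves the wall $F$ by $\eta|\phi(y)-\phi(y')|/\|y-y'\|_2$, whose mean is at least $\eta k/(2\sqrt n)$. So a coded prediction changes with probability at least
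$$\frac{\eta k\omega}{2\sqrt{2\pi n}}-o(\eta)=\Omega(n\eta).$$
Since $p_1\le n\eta$, we may apply (4) with $\eta=1/(mn)$. ∎

### E. Proofs of Corollaries 2 and 3

Fix $z$, $w^*$ and $v$ with $\|v\|_1\le1/n$. Put $F=f_0+w^*\cdot\phi$, $D=v\cdot\phi$ and $\Lambda=\lambda+1$. In both corollaries, $\|\nabla D\|_1\le1$ everywhere. We bound the conditional error below by a multiple of $\mathbb E[\|\nabla D(y)\|_1\mid z]$. Averaging over $z$ and using Assumption 2 then gives sensitivity.

*Proof of Corollary 2.* Write $\theta=\nabla F$ and $u=\nabla D$, which are constant vectors. Let $A_i$ be the event that $g_j<-\Lambda$ for every neighbor $j$ of $i$, and that $g_i$ lies strictly between $-\theta_i$ and $-\theta_i-u_i$. Then $\Pr[A_i]\ge c'|u_i|$, where $c'=e^{-O(b\lambda^2)}\le1$.

On $A_i$, the neighbors have negative scores under both weight vectors, so both predictions set them to $-1$. Variable $i$ is then unconstrained and takes the sign of its score. The two predictions therefore differ at $i$.

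Color the variables with $b^2+1$ colors so that variables of the same color have disjoint closed neighborhoods. Within one color, the events $A_i$ are independent. The color with the largest $\sum|u_i|$ gives error at least
$$1-\exp\Big(-\frac{c'\|u\|_1}{b^2+1}\Big)\ge\frac{c'\|u\|_1}{2(b^2+1)}.\qquad∎$$

*Proof of Corollary 3.* Let $\gamma$ denote standard Gaussian measure, and let $y^{\oplus S}$ be $y$ with the coordinates in $S$ flipped. Call a variable *unstable* if flipping it in the gold label strictly raises the score $g\cdot y+F(y)+D(y)$. Let $p$ be the probability that some variable is unstable. The error is at least $p$.

Fix $y$ and use the coordinates $t_i=g_iy_i$. Up to a null set, $y$ is the gold label and no variable is unstable exactly on the set $V_y$ defined by
$$2\sum_{i\in S}t_i\ge F(y^{\oplus S})-F(y)\ \text{ for all }S,\qquad t_i\ge-y_i\,\partial_i(F+D)(y)\ \text{ for all }i.$$
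Thus $\sum_y\gamma(V_y)=1-p$.

The set $V_y$ is preserved by increasing a coordinate. It is also preserved by resetting $t_i$ to $\Lambda$, because the inequality for $S\ni i$ then follows from the one for $S\setminus\{i\}$. Let $V_y^i$ be the section of $V_y$ at $t_i=\Lambda$. It equals the projection of $V_y$, so $\gamma(V_y^i)\ge\gamma(V_y)$.

Every non-empty axis-parallel section of $V_y^i$ is a half-line $[r,\infty)$ with $r\le\Lambda$. Hence each coordinate has conditional mean at most $\Lambda+1$ on $V_y^i$. For $j\ne i$ put
$$a_j=2\|\partial_j\partial_iF\|_\infty+2\|\partial_j\partial_iD\|_\infty,$$
so that $\|a\|_1\le2\Lambda$. By Jensen's inequality,
$$\gamma(V_y^i+a)=\int_{V_y^i}e^{-a\cdot t-\|a\|_2^2/2}\,d\gamma\ \ge\ e^{-4\Lambda^2-2\Lambda}\,\gamma(V_y).\tag{5}$$

Suppose $t_{-i}\in V_y^i+a$. For $S\not\ni i$, replacing $y$ by $y^{\oplus i}$ changes $F(y^{\oplus S})-F(y)$ by at most $2\sum_{j\in S}a_j$. For $j\ne i$, it changes $\partial_j(F+D)$ by at most $a_j$. The shift absorbs both changes. So, whatever $g_i$ is, the gold label is $y$ or $y^{\oplus i}$, and no variable $j\ne i$ is unstable.

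Let $A_{i,y}$ be the event that $t_{-i}\in V_y^i+a$ and that $g_i$ lies strictly between $-\partial_iF(y)$ and $-\partial_i(F+D)(y)$. On this event, $i$ is the only unstable variable. The interval for $g_i$ lies in $[-\Lambda,\Lambda]$, so (5) gives
$$\Pr[A_{i,y}]\ge c''\,|\partial_iD(y)|\,\gamma(V_y),\qquad c''=e^{-O(\lambda^2)}\le1 .$$

Almost every $g\in A_{i,y}$ determines $i$ and $y_{-i}$, so it lies in at most two of these events. Using $\|\nabla D\|_1\le1$, we get
$$p\ge\frac{c''}2\sum_y\gamma(V_y)\|\nabla D(y)\|_1\ge\frac{c''}2\big(\mathbb E\|\nabla D\|_1-p\big).$$
Hence $p\ge(c''/3)\,\mathbb E\|\nabla D\|_1$, which proves the first part.

For the second part, apply (5) at a variable $j$ with $D=0$, and require $t_j<-\Lambda$. This forces the gold label to be $y^{\oplus j}$. So for all $y$ and $j$,
$$\Pr[\text{gold}=y^{\oplus j}]\ge c_3\Pr[\text{gold}=y],\qquad c_3=e^{-O(\lambda^2)}\le1.$$

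Write $\partial_iD(y)=\beta_i+\sum_jB_{ij}y_j$. Since $|\partial_iD(y)|+|\partial_iD(y^{\oplus j})|\ge2|B_{ij}|$, the last display gives $\mathbb E|\partial_iD|\ge c_3|B_{ij}|$ for each $j$. Also $|\beta_i|\le\mathbb E|\partial_iD|+\sum_j|B_{ij}|$. Therefore
$$|\beta_i|+\sum_j|B_{ij}|\le(1+2b/c_3)\,\mathbb E|\partial_iD|.$$
Sum over $i$ and average over $z$. Both sides scale linearly in $v$, so the bound holds for every $v$. ∎
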